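# The Order of Minimax Controllers and a Converse to the Anisotropic Norm Bounded Real Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear discrete time invariant plant is driven by a stationary disturbance whose shaping filter is only known to belong to a class. The class is bounded in $\mathcal H_2$ and contains a filter with spectral density bounded away from zero; otherwise it is arbitrary. We find the least $k$ such that every regular plant of order $n$ has a minimax optimal, strictly causal linear controller of order at most $n+k$. It equals the largest number of negative squares of a quadratic form that pairs the past of a worst-case disturbance with its predicted future. For classes of unit power, the case $k=0$ is described completely. It occurs exactly when the worst-case gain has a bounded real lemma with one Lyapunov matrix, and exactly when the closed convex hull of the spectra is specified by the covariance and the one-step prediction error covariance alone. One explicit necessary and sufficient convex criterion covers all these gains. For scalar disturbances they are precisely the anisotropic norms, including $\mathcal H_2$ and $\mathcal H_\infty$.

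## 1 Introduction

Vladimirov's anisotropic norm [3] is the worst root mean square gain of a system over disturbances of bounded mean anisotropy. Tchaikovsky, Kurdyukov and Timin [1] bounded it by a linear matrix inequality (LMI) in one Lyapunov matrix, together with a determinant inequality. In [2] they used this criterion to design controllers with as many states as the plant. Thus an infinite-dimensional uncertainty in the noise spectrum is handled without additional controller memory.

The same economy is known for minimum entropy control [4], the Bernstein–Haddad cost [5] and the LMI specifications of [6]. A rational frequency weight adds its own states to the controller. On the other hand, Megretski [7] proved that exact mixed $\mathcal H_2/\mathcal H_\infty$ controllers have infinite order; see also [8]. Non-rational controllers arise for Wasserstein balls of disturbances as well [9]. These results concern particular criteria. They do not say how much memory a general disturbance class requires, or which classes could replace the mean anisotropy ball in [1].

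This paper answers both questions for strictly causal linear controllers and bounded classes containing a nondegenerate spectrum. The disturbance may have any dimension. No smoothness of the class is assumed, nor any invariance under rotations or rearrangements of frequencies.

Theorem 1 gives the exact number of additional controller states needed for regular plants. It is the number of directions in which the predicted future of a worst-case disturbance can interfere destructively with its past. Theorem 2 determines all classes of unit power for which this number is zero, and shows that no other class of unit power has a bounded real lemma.

Several tools are borrowed. The link between minimax prediction and maximum entropy is classical [10]. Compression of a Lyapunov matrix underlies LMI synthesis [6]. The shift argument in Lemma 7 is modelled on Brown and Halmos [11], and the covariance duality in Theorem 2 is of the kind used in [12].

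Section 2 sets up the problem. Section 3 proves the formula for the controller order. Section 4 treats bounded real lemmas and special cases, and Section 5 concludes.

### 1.1 Notation

Matrices and Fourier coefficients are real. The variable $z$ is the unit delay, and a sequence $f$ is identified with $\sum f_tz^t$. Its parts with $t\ge1$ and $t\le0$ are $f_+$ and $f_-$. A matrix is *stable* if its spectral radius is less than one. A transfer function is *stable* if it is analytic near the closed unit disc. The McMillan degree $\deg F$ is the rank of the Hankel matrix of $F$. On the unit circle, $F^*$ is the conjugate transpose.

The $\ell_2$ pairing is $\langle\cdot,\cdot\rangle$. For a matrix measure $W$ we also write $\langle\Lambda,W\rangle=\int\operatorname{tr}\Lambda\,dW$ and $\|F\|_W^2=\langle F^*F,W\rangle$. Densities refer to $d\omega/2\pi$. Convergence of measures is weak.

## 2 Basic concepts of worst-case performance analysis

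Throughout, $\mathcal G\subset\mathcal H_2^{m\times m}$ satisfies the following assumption.

**(A)** $\mathcal G$ is bounded and contains a filter whose spectral density $W_r$ satisfies $W_r\succeq cI$ for some $c>0$.

Let $\mathcal W$ be the closed convex hull of the measures $GG^*$, $G\in\mathcal G$. It is compact. The *gain* of a stable system $F$ is given by
$$
\|F\|_{\mathcal G}^2=\sup_{G\in\mathcal G}\|FG\|_2^2=\max_{W\in\mathcal W}\langle F^*F,W\rangle .
$$
Any maximizer is called *worst-case* for $F^*F$. The class has *unit power* if $\|G\|_2=1$ on $\mathcal G$.

For a stationary sequence $w$ with spectral measure $W$, put $c_t(W)=\mathbb E\,w_tw_0^T$. Let $\Sigma(W)$ be the covariance of its one-step linear prediction error. This is the infimum, in the matrix order, of $\int E\,dW\,E^*$ over polynomials with $E(0)=I$, so it is concave in $W$. Put
$$
h(W):=\ln\det\Sigma(W)=\inf_{E\text{ stable},\ E(0)\succ0}\big\{\|E\|_W^2-2\ln\det E(0)\big\}-m. \tag{1}
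$$
This function is concave and upper semicontinuous. By the matrix Szegő theorem [13], it is the mean of $\ln\det$ of the density of $W$. The $a$-anisotropic norm is the gain for the unit power filters with $h(GG^*)\ge-2a-m\ln m$.

A *plant of order $n$* is a stabilizable and detectable system
$$
x_{t+1}=Ax_t+B_uu_t+B_ww_t,\quad z_t=C_zx_t+D_{zu}u_t+D_{zw}w_t,\quad y_t=C_yx_t+D_{yw}w_t
$$
with $x_t\in\mathbb R^n$. A *controller* is an internally stabilizing, strictly causal system $\xi_{t+1}=A_c\xi_t+B_cy_t$, $u_t=C_c\xi_t$ of finite order. It is *optimal* if it minimizes the closed-loop gain over all controllers.

Fix $K_0,L_0$ with $A+B_uK_0$ and $A-L_0C_y$ stable. By the Youla parametrization [14], the controllers $u=Ky$ are given by
$$
\tilde x_{t+1}=A\tilde x_t+B_uu_t+L_0e_t,\quad e=y-C_y\tilde x,\quad u=K_0\tilde x+v,\quad v=Qe, \tag{2}
$$
with $Q$ stable, rational and $Q(0)=0$. Here $e=T_3w$, and the closed loop is $F_Q=T_1+T_2QT_3$ with stable $T_i$. Equations (2) also define a bijection $Q\leftrightarrow K$ of formal power series, continuous coefficientwise.

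The plant is *regular* if $T_2$ has full column rank and $T_3$ has full row rank on the circle. The *excess order* $\kappa(\mathcal G)$ is the least $k\ge0$ such that every regular plant, of any order $n$, has an optimal controller of order at most $n+k$. If there is no such $k$, then $\kappa=\infty$.

Let $\zeta=\sum_{i\ge0}\vartheta_i^Tw_{-i}$, with summable $\vartheta$, be an observation of the past. For any signal $s$, write $\hat s_t=\mathbb E\,s_t\zeta$. Up to a factor, $\hat w$ is the best linear estimate of the whole disturbance from $\zeta$. For $\Lambda=F^*F$, define the *interference form*
$$
q_{\Lambda,W}(\zeta,\zeta')=\langle F\hat w_-,F\hat w'_+\rangle=\sum_{s\le0<t}\hat w_t'^{\,T}\Lambda_{t-s}\hat w_s. \tag{3}
$$
Its *number of negative squares* is the supremum of the dimensions of subspaces on which $q(\zeta,\zeta)$ is negative definite. Finitely supported $\vartheta$ suffice to compute it. The values (3) are continuous when $W$ converges weakly and $\Lambda$ converges in the norm $\sum(1+|t|)\|\Lambda_t\|$. Hence an upper bound on the number of negative squares survives such limits.

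The *index* $\iota(\mathcal G)$ is the supremum of the number of negative squares of (3), over all stable $F$ with $F^*F\succ0$ on the circle and all worst-case $W$ for $F^*F$.

## 3 The order of optimal controllers

### 3.1 Main result: an index formula

**Theorem 1.** *Under assumption (A),*
$$
\kappa(\mathcal G)=\iota(\mathcal G),
$$
*whether finite or infinite. The value of $\kappa$ is unchanged if only regular plants with stable $A$ and $y=w$ are considered.*

**Remark 1.** The index involves no plant or controller. If $0\le k<\iota$, Lemma 1 shows that, for some plant, controllers of order $n+k$ cannot even approach the optimal gain.

**Lemma 1.** *For a regular plant, let $Q_j$ be stable, with $Q_j(0)=0$ and $\limsup\|F_{Q_j}\|_{\mathcal G}\le\gamma$. Then a subsequence converges coefficientwise. If the series $K$ corresponding to the limit has finite degree, it defines a controller with gain at most $\gamma$.*

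*Proof.* By (A) and regularity, $Q_j$ is bounded in $\mathcal H_2$. So a limit $Q\in\mathcal H_2$ exists. If $K$ is rational, then $Q$ is rational and therefore stable. Fatou's lemma for the coefficients of $F_{Q_j}G$ gives $\|F_QG\|_2\le\gamma$ for each $G\in\mathcal G$. ∎

A bound on the Hankel rank survives coefficientwise limits. Thus, if controllers of order at most $N$ approach the optimal gain, one of them attains it.

### 3.2 The upper bound

**Lemma 2.** $\kappa\le\iota$.

*Proof.* Suppose $\iota<\infty$. Fix a regular plant, and let $\gamma_*$ be the infimum of its closed-loop gains.

*Step 1: regularization.* Fix $0<\varepsilon<1$. Choose $\varrho>1$ with $\varrho(A+B_uK_0)$ and $\varrho(A-L_0C_y)$ stable, and put $\|f\|_\varrho^2=\sum\varrho^{2t}\|f_t\|^2$. For pairs $\chi=(Q,E)$ of power series of finite norm, with $Q(0)=0$ and $E(0)\succ0$, define
$$
\mathbf F=[F_Q;\ \varepsilon E;\ \varepsilon I],\qquad \ell(\chi,W)=\|\mathbf F\|_W^2-2\varepsilon^2\ln\det E(0),\qquad \mathcal J(\chi)=\max_{W\in\mathcal W}\ell(\chi,W).
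$$
Then $\mathcal J_*:=\inf\mathcal J\le\gamma_*^2+o(1)$ as $\varepsilon\to0$. Testing with $(1-\varepsilon)W+\varepsilon W_r$ and using (1) gives
$$
\mathcal J(\chi)\ge(1-\varepsilon)\|F_Q\|_{\mathcal G}^2+\varepsilon^2\big(h(W_r)+m\ln\varepsilon+m\big). \tag{4}
$$

For $\delta>0$, the function $\ell+\delta\|\chi\|_\varrho^2$ is convex and coercive in $\chi$, and affine and continuous in $W$. It has a saddle point $(\chi_\delta,W_\delta)$. The measure $W_\delta$ is worst-case for $\mathbf F_\delta^*\mathbf F_\delta$. Comparison with any fixed $\chi$ shows that, as $\delta\to0$,
$$
\mathcal J(\chi_\delta)\to\mathcal J_*,\qquad \delta\|\chi_\delta\|_\varrho^2\to0. \tag{5}
$$
Pass to a subsequence with $W_\delta\to W$ and $Q_\delta\to Q$ coefficientwise.

*Step 2: the limiting signals.* Minimality of $\chi_\delta$ gives, for any fixed $\chi'=(Q',E')$,
$$
\limsup_{\delta\to0}\|F_{Q_\delta}-F_{Q'}\|_{W_\delta}^2\le\ell(\chi',W)-\mathcal J_*\le\mathcal J(\chi')-\mathcal J_*. \tag{6}
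$$
In particular, $\ell(\cdot,W)$ is bounded below, so $h(W)>-\infty$.

Take $\chi'=\chi_{\delta'}$ in (6). The triangle inequality and the rank condition on $T_2$ show that, under $W$, the signals $Q_{\delta'}e$ converge in mean square to a signal $v$. All other closed-loop signals are fixed stable filters of $(w,v)$. By (6), the covariances of all signals under $(Q_\delta,W_\delta)$ converge to those of these limiting signals.

*Step 3: a rank bound.* Work first with $(\chi_\delta,W_\delta)$. Let $\zeta=\sum_{i=0}^N\vartheta_i^Te_{-i}$, with $N$ fixed, and put $\mathbf z=\mathbf Fw$. The hatted signals form a closed-loop trajectory. Subtract from it the response to $\hat w_+$, and mark the result with a check. Then $\check x_1=\hat x_1$ and
$$
q(\zeta,\zeta)=\langle\check{\mathbf z}_+,\hat{\mathbf z}_+\rangle-\|\check{\mathbf z}_+\|_2^2. \tag{7}
$$

Suppose $\hat x_1=0$. Then $\check z_+=T_2v'$, where $v'=(\check u-K_0\check x)_+$. Consider the admissible variation
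$$
\chi'=\big(v'\vartheta^T,\ (E_\delta\hat w_-)_+\vartheta^TT_3\big).
$$
It changes $\mathbf F$ by $\check{\mathbf z}_+\vartheta^TT_3$. The sequence $\hat w$ is bounded by a constant times $|\vartheta|$, and taking tail sums is a bounded operation for $\|\cdot\|_\varrho$. Hence $\|\chi'\|_\varrho=O(1+\|\chi_\delta\|_\varrho)|\vartheta|^2$. Stationarity and (5) now give
$$
\langle\check{\mathbf z}_+,\hat{\mathbf z}_+\rangle=-\delta\langle\chi_\delta,\chi'\rangle_\varrho=o(1)|\vartheta|^2 .
$$

The form $q$ is nonnegative on a subspace of codimension at most $\iota$. By (7), there is therefore a subspace of vectors $\vartheta$, of codimension at most $n+\iota$, on which $\hat x_1=0$ and $\|\check z_+\|_2=o(1)|\vartheta|$. By regularity, the same estimate holds for $v'$ and $\check u_+$.

Each $\check u_t$ depends on finitely many covariances and finitely many coefficients of $Q_\delta$. Hence, for the limiting signals,
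$$
\text{the map }\ \zeta\mapsto(\hat x_1,\check u_1,\check u_2,\dots)\ \text{ has rank at most }n+\iota. \tag{8}
$$
Each entry is continuous in mean square. Since $N$ was arbitrary, (8) holds on the closed span of $e_t$, $t\le0$.

*Step 4: the controller.* Since $h(W)>-\infty$ and $T_3$ has full row rank, the innovations of $e$ have nonsingular covariance. Let $\zeta$ range over their combinations at times $-N,\dots,0$. Then $\hat e_t=0$ for $t<-N$, the values $\hat e_{-N},\dots,\hat e_0$ are arbitrary, and $\hat v=Q\hat e$.

By (2), $\hat y_-$ is also an arbitrary sequence supported in $[-N,0]$. Moreover $\hat u=K\hat y$, and hence $\check u=K\check y$. On the kernel of (8), the plant equations give $\check y_+=0$, so $(K\hat y_-)_+=0$. Thus $\deg K\le n+\iota$.

By Lemma 1 and (4), $K$ is a controller whose gain tends to $\gamma_*$ as $\varepsilon\to0$. A second application of Lemma 1 gives an optimal controller of order at most $n+\iota$. ∎

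### 3.3 The lower bound

In this subsection we assume the following, for some finite $k$.

**(P$_k$)** Every regular plant of order $n$ with stable $A$ and $y=w$ has an optimal controller of order at most $n+k$.

We shall vary the plant and use the monotone response of the worst-case spectrum. The test systems are
$$
x_{t+1}=A_p(x_t,u_t,w_t),\qquad z_t=M^{1/2}(x_t,u_t,w_t),\qquad A_p=[A\ B_u\ B_w],
$$
where $u_t\in\mathbb R^{n+m}$, $A$ is stable and $M\succ0$. Put $\theta=(A_p,M)$.

Let $V(\theta,W)$ be the infimum of $\mathbb E|z_0|^2$ over stable strictly causal laws $u=Qw$. It is concave and upper semicontinuous in $W$. It is continuous in $\theta$, uniformly on $\mathcal W$, because nearly optimal controls have bounded variance.

**Lemma 3.** *The function $V(\theta,\cdot)+h$ has a unique maximizer $W\in\mathcal W$, which is continuous in $\theta$. It has the form $W=GG^*$, with $G$ and $E=G^{-1}$ stable and $G(0)\succ0$.*

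*Let $Q$ be optimal for $W$. Let $X$ and $F$ be the resulting maps from $w$ to the state and the output, and put $\Lambda=F^*F$. Then $\deg[X;Q;E]\le n+k$, the measure $W$ is worst-case for $\Lambda+E^*E$, and $\|E\|_2$ is locally bounded in $\theta$.*

*Proof.* Take a maximizer $W$ and put $D=\Sigma(W)^{-1/2}$. By concavity of $V$ and $\Sigma$, differentiation along segments shows that $W$ also maximizes
$$
V(\theta,W')+\operatorname{tr}D\,\Sigma(W')D. \tag{9}
$$

Add controls $u',u''$ and outputs $Dw+u'$ and $x-u''$. With $y=w$, this is a regular plant of order $n$. Its optimal cost for a known $W'$ is (9). By the minimax theorem, the controller supplied by (P$_k$) forms a saddle point with $W$.

Consequently $u=Qw$ is optimal for $W$, $u''=x$, and $Ew:=Dw+u'$ is the normalized innovation of $w$. This proves the degree bound and the worst-case property.

The inverse of $E$ is the Wold filter of $w$. It is rational and lies in $\mathcal H_2$, so it is stable, and $W=E^{-1}E^{-*}$. Strict concavity of $h$ on such densities gives uniqueness. Compactness then gives continuity. Finally, $c\|E\|_2^2\le\|E\|_{W_r}^2\le V(\theta,W)+m$. ∎

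Take a minimal realization $s_{t+1}=\mathbf As_t+\mathbf Bw_t$ of $[X;Q;E]$, of order $d\le n+k$. Write
$$
(x,u)=Js,\quad x=J_xs,\quad R=z(I-z\mathbf A)^{-1},\quad \mathbf X=R\mathbf B,\quad E=E_0+L\mathbf X,
$$
$$
S=[\mathbf A\ \mathbf B],\qquad H=[I;-E_0^{-1}L],\qquad \bar A=SH .
$$
The realization $\mathbf XG=z(I-z\bar A)^{-1}\mathbf BG(0)$ is controllable, so $\bar A$ is stable. Every $s\in\mathbb R^d$ equals $\hat s_1$ for some $\zeta$. Since $(E\hat w)_+=0$,
$$
\hat w_+=-GLRs,\qquad (\hat s_t,\hat w_t)=H\bar A^{t-1}s\quad(t\ge1). \tag{10}
$$

The columns of $QG$ solve deterministic linear quadratic problems with known disturbances, namely the columns of $G$. The sequence $(\hat x,\hat u,\hat w)_+$ is a combination of tails of these solutions. It therefore satisfies the optimality equations
$$
[I\ 0]\big(M(\hat x_t,\hat u_t,\hat w_t)+A_p^Tp_{t+1}\big)=(p_t,0),\qquad t\ge1. \tag{11}
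$$
Here $[I\ 0]$ selects the $(x,u)$ rows, and the costate has the form $p_t=P\hat s_t$. By the Riccati solution of this problem, $\hat u_t$ and $p_t$ are linear in $\hat x_t,\hat w_t,\hat w_{t+1},\dots$. The gains decay exponentially and depend smoothly on $\theta$ alone. Summation by parts in (11) gives
$$
q_{\Lambda,W}(\zeta,\zeta')=\hat x_1^Tp_1'-\langle\check z_+,\check z'_+\rangle. \tag{12}
$$

Now let $\Lambda^0\succ0$ be a trigonometric polynomial of degree at most $N$. It is represented by the following test system $\theta_0$. The state is $x_t=(w_{t-1},\dots,w_{t-N})$, so $n=mN$ and $B_u=0$. The cost is $|u|^2$ plus a positive definite form in $(x,w)$ representing $\Lambda^0$; such a form exists by the matrix Fejér–Riesz theorem. At $\theta_0$ we have $Q=0$ and $V=\langle\Lambda^0,W\rangle$. Denote the maximizer of $\langle\Lambda^0,\cdot\rangle+h$ by $W_{\Lambda^0}$.

As $\theta\to\theta_0$, the gains for $u$ tend to zero. Thus $\|QG\|_2\to0$, and $Q=(QG)E\to0$ coefficientwise.

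**Lemma 4.** *Let $N>k$ and let $\Lambda^0_N$ be invertible. For $\theta$ near $\theta_0$, the matrix $J_x$ is onto and $[J_x;P]$ is injective. If $[B_u^T\ M_{uw}]$ is also invertible, then $J$ is injective.*

*Proof.* All asymptotics refer to $\theta\to\theta_0$. The map from $N$ inputs applied at rest to the resulting $x$ tends to the identity. Hence $J_x$ is onto and $\dim\ker J_x\le k$.

For $s\in\ker J_x$ put $a=LRs$. If $a=0$, then $\hat w_+$, $\hat x_+$ and $\hat u_+$ vanish, so $s=0$ by observability. We may therefore identify $\ker J_x$ with a space $\mathcal A$ of sequences $a$. Put $|a|_*=\sum2^{-t}|a_t|$.

By (10), $|\hat w_+|_*=O(|a|_*)$. The gains at $\theta_0$ have finite support, and nearby gains decay faster than $4^{-t}$. Hence $J_x\mathbf As=B_u\hat u_1=o(|a|_*)$.

Subtract from $\mathbf As$ the state reached from rest in $N$ steps that has the same $x$. Since $\|E\|_2$ is bounded, we obtain a linear map $T:\mathcal A\to\mathcal A$ with
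$$
\|\sigma a-Ta\|_2=o(|a|_*),\qquad (\sigma a)_t:=a_{t+1}\quad(t\ge1).
$$
Thus $T$ is bounded for $|\cdot|_*$, and has norm at most $1+o(1)$ for $\|\cdot\|_2$.

The characteristic polynomial $\psi$ of $T$ has degree at most $k$ and roots of modulus at most $1+o(1)$. From $\psi(T)=0$ we get $|\psi(\sigma)a|_*=o(|a|_*)$. Solving this recursion forward gives
$$
|a|_*\le O(1)\,(|a_1|+\dots+|a_k|)+o(|a|_*). \tag{13}
$$

At $\theta_0$, when $\hat x_1=0$, the costate $p_1$ is the Hankel matrix of $\Lambda^0$ applied to $\hat w_1,\dots,\hat w_N$, up to transposition. That matrix is invertible because $\Lambda^0_N$ is. So if $Ps=0$, these $N$ vectors are $o(|a|_*)$. The same holds for $a_1,\dots,a_N$, since $a=-E\hat w_+$. By (13), $a=0$ and hence $s=0$.

Finally, suppose $Js=0$. The $u$ rows of (11) give $M_{uw}\hat w_1+B_u^Tp_2=0$, so $\hat w_1=0$ and $p_2=0$. The $x$ rows then give $Ps=0$, and hence $s=0$. ∎

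**Lemma 5.** *Every nonempty open set of parameters contains a nonempty open set on which $d$ is constant and the minimal realization can be chosen Lipschitz in $\theta$. At almost every point of that set, all first variations satisfy:*

1. *$\langle\delta\Lambda,\delta W\rangle\ge0$;*
2. *$\delta\Lambda=0$ implies $\delta E=0$;*
3. *$\langle\delta\Lambda,\delta'W\rangle=\langle\delta'\Lambda,\delta W\rangle$.*

*Proof.* Consider the set of $\theta$ for which $E$ and $G$ are analytic and bounded by $j$ on $|z|<1+1/j$. It is closed, by Montel's theorem and continuity of $W$. By Baire's theorem, one such set contains a ball inside the given open set. Under these uniform bounds, the optimal $Q$, $X$ and $\Lambda$ are locally Lipschitz functions of $(\theta,G)$ in $L_2$ norms.

Take $\theta,\theta'$ in the ball and put $U=E'G$. Adding the two worst-case inequalities from Lemma 3 gives
$$
\langle\Lambda-\Lambda',W-W'\rangle\ge\|U\|_2^2+\|U^{-1}\|_2^2-2m\ge\|U-I\|_2^2. \tag{14}
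$$
The last step uses $\operatorname{tr}(U(0)+U(0)^{-1})\ge2m$. This holds because $U(0)$ is a product of two positive definite matrices.

Let $\Lambda''$ correspond to the optimal law for $(\theta,W')$. Optimality gives $\langle\Lambda-\Lambda'',W-W'\rangle\le0$, while $\|\Lambda''-\Lambda'\|_2=O(|\theta-\theta'|)$. Also $\|W-W'\|_2=O(\|U-I\|_2)$. Hence (14) implies $\|U-I\|_2=O(|\theta-\theta'|)$. All Taylor coefficients of $[X;Q;E]$ are therefore Lipschitz.

The degree is bounded and lower semicontinuous, so it is constant on a smaller ball. There, a minimal realization is locally a smooth function of finitely many Taylor coefficients. By Rademacher's theorem it is differentiable almost everywhere. Assertions 1 and 2 follow from (14).

By (1), $W$ maximizes $h-\langle E^*E,\cdot\rangle$. With Lemma 3, this shows that $W$ maximizes $\langle\Lambda,\cdot\rangle+h$. Therefore $\langle d\Lambda,W\rangle$ is the differential of the maximum value. Exterior differentiation commutes with Lipschitz pullbacks in the sense of distributions, which proves assertion 3. ∎

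**Lemma 6.** *For every trigonometric polynomial $\Lambda^0\succ0$, the form $q_{\Lambda^0,W_{\Lambda^0}}$ has at most $k$ negative squares. If $k=0$, it is also symmetric.*

*Proof.* By continuity we may assume the hypotheses of Lemma 4. Choose $\theta$ arbitrarily close to $\theta_0$ at which all conclusions of Lemmas 4 and 5 hold.

*Step 1: the interference form as a variation.* Put $\tilde J=\operatorname{diag}(J,I_m)$ and $\mathbf M=\tilde J^TM\tilde J$. Solving a Lyapunov equation, write
$$
\Lambda=[\mathbf X;I]^*\mathbf M[\mathbf X;I]=\Lambda_0+\mathbf C\mathbf X+\mathbf X^*\mathbf C^T .
$$
By (3) and (10), $q(\zeta,\zeta')=\mathbf q(\hat s_1,\hat s'_1)$, where
$$
\mathbf q(s,s')=-\langle\mathbf CRs,GLRs'\rangle .
$$

There is a square inner function $\Theta$ such that the rows of $[\mathbf XG;I]$ span the orthogonal complement of $z\mathcal H_2\Theta$ in $\mathcal H_2^{1\times m}$. To construct it, choose coordinates in which $[\bar A\ \ \mathbf BG(0)]$ has orthonormal rows, and complete this matrix to an orthogonal realization. The rows of $[\mathbf XG;G]$ span the same space. In particular, $\mathbf XG\Theta^*$ and $G\Theta^*$ contain no positive powers of $z$.

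Let $\mathcal E$ consist of the functions $Y+Y^*$, where the $m$ rows of $Y$ lie in that space. Then $\dim\mathcal E=md+m(m+1)/2$. For a Hermitian function $\lambda$, put $\pi\lambda=(\lambda\Theta^*)_+$. The component of $\lambda$ orthogonal to $\mathcal E$ is $(\pi\lambda)\Theta$ plus its adjoint.

Since $\delta\mathbf X=R(\delta\mathbf A\,\mathbf X+\delta\mathbf B)$, we have
$$
(\delta\mathbf X\,G\Theta^*)_+=RZ
$$
for a matrix $Z\in\mathbb R^{d\times m}$ that is linear in $\delta\theta$. Put
$$
\lambda=G^*\delta\Lambda\,G,\qquad \mu=E\,\delta W E^*=-\delta E\,G-(\delta E\,G)^* .
$$
Discarding terms without positive powers gives
$$
\pi\lambda=(G^*\mathbf CRZ)_+,\qquad \pi\mu=-LRZ. \tag{15}
$$
Thus, whenever $\lambda\perp\mathcal E$,
$$
\langle\delta\Lambda,\delta'W\rangle=\langle\lambda,\mu'\rangle=2\sum_{i=1}^m\mathbf q(Z_i,Z_i'), \tag{16}
$$
where $Z_i$ are the columns of $Z$.

*Step 2: the map $\delta\theta\mapsto(Z,\delta\Lambda)$ has rank at least $mn+\dim\mathcal E$.* Introduce a symmetric $d\times d$ variable $O$. The following expressions vanish at the given data with $O=0$; the third does so by (11):
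$$
\begin{aligned}
e_1&=A_p\tilde J-J_xS,\\
e_2&=\tilde J^TM\tilde J-\mathbf M-S^TOS+\operatorname{diag}(O,0),\\
e_3&=[I\ 0](M\tilde J+A_p^TPS)H-[P;0].
\end{aligned}
$$
Regard them as functions of $(\theta,J,P,O)$, with $S,H,\mathbf M$ fixed.

Suppose $Z=0$ and $\delta\Lambda=0$. The first condition makes $\delta\mathbf X$ a constant matrix times $\mathbf X$. After a change of closed-loop coordinates we have $\delta\mathbf X=0$, and so $\delta S=0$. Lemma 5 gives $\delta E=0$, so $\delta H=0$.

Also $[\mathbf X;I]^*\delta\mathbf M[\mathbf X;I]=0$. This forces $\delta\mathbf M=S^T\delta O\,S-\operatorname{diag}(\delta O,0)$: choose $\delta O$ to match the upper left block, and use controllability for the other blocks. Hence $\delta\theta$ extends to a solution of the linear system $\delta e_1=\delta e_2=\delta e_3=0$.

These equations are independent. To see this, put $\Delta=O+J_x^TP$ and use the identity
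$$
J^Te_3-[I_d\ 0](e_2+e_1^TPS+\mathbf M)H=\mathbf A^T\Delta\bar A-\Delta. \tag{17}
$$
The right-hand side is an invertible linear function of $\Delta$, because $\mathbf A$ and $\bar A$ are stable. Moreover, $\delta\Delta$ can be any matrix. Indeed, a matrix orthogonal to all $\delta\Delta$ is skew-symmetric and annihilated by both $J_x$ and $P$, so it vanishes by Lemma 4.

Given targets for $\delta e_1,\delta e_2,\delta e_3$, first choose $\delta J,\delta P,\delta O$ to satisfy the linearization of (17). Since $\tilde J$ is injective, $\delta A_p$ and $\delta M$ can then be chosen to meet the first two targets. By (17), the remaining error $f$ in the third target satisfies $J^Tf=0$. Remove it by adding to $\delta M$ the matrix $[f;0][J^\dagger\ 0]$ and its transpose, where $J^\dagger J=I$. This does not change $\delta e_1$ or $\delta e_2$.

The kernel of $\delta\theta\mapsto(Z,\delta\Lambda)$ therefore has codimension at least the number of equations minus the number of variables in $(J,P,O)$. Since $e_3$ and $J$ have the same size, this difference is
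$$
n(d+m)+\tfrac12(d+m)(d+m+1)-nd-\tfrac12d(d+1)=mn+\dim\mathcal E .
$$

*Step 3: counting negative squares.* Impose the conditions $\lambda\perp\mathcal E$, of which there are $\dim\mathcal E$. Under them, $Z$ determines $\delta\Lambda$ by (15). So $Z$ ranges over a subspace of dimension at least $mn$, that is, of codimension at most $mk$ in $\mathbb R^{d\times m}$.

By (16) and Lemma 5, the direct sum of $m$ copies of $\mathbf q$ is nonnegative on this subspace. Hence $\mathbf q$ has at most $k$ negative squares. If $k=0$, the subspace is everything, and assertion 3 of Lemma 5 makes $\mathbf q$ symmetric.

Finally, let $\theta\to\theta_0$ in (12). The vectors $\hat x_1$, $p_1$ and each $\check z_t$ converge. Thus the skew part of $q$ converges. Truncating the sum $\|\check z_+\|_2^2$ shows that a finite-dimensional subspace that is negative at $\theta_0$ is also negative nearby. Both conclusions therefore hold at $\theta_0$. ∎

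*Proof of Theorem 1.* In view of Lemma 2, it suffices to show that (P$_k$) implies $\iota\le k$. Let $W$ be worst-case for $\Lambda=F^*F\succ0$, and let $\Lambda^{(j)}$ be the Fourier truncations of $\Lambda$. Fix $N$, and let $W_j$ maximize
$$
\langle\Lambda^{(j)},W'\rangle+\frac1jh(W')-\sum_{t=0}^N\|c_t(W')-c_t(W)\|^2,\qquad W'\in\mathcal W ,
$$
with the Frobenius norm in the penalty. Comparison with $(1-\tau)W+\tau W_r$, for small $\tau$, shows that the penalty tends to zero.

Linearizing the penalty gives $W_j=W_{j\tilde\Lambda_j}$, where the polynomials $\tilde\Lambda_j$ converge to $\Lambda$ in the norm specified after (3). They are positive definite for large $j$. By Lemma 6, $q_{\Lambda,W'}$ has at most $k$ negative squares for any limit point $W'$ of $W_j$. This $W'$ shares $c_0,\dots,c_N$ with $W$. Letting $N\to\infty$ completes the proof. ∎

## 4 Classes with a bounded real lemma

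### 4.1 A convex formulation and its converse

We say that the gain *has a bounded real lemma* if there is a set $\mathcal C$ of tuples $(\Phi,A,B,C,D)$, of all state and output dimensions and with $\Phi\succ0$ of the size of $A$, having two properties.

- $A$ is stable and $F=D+zC(I-zA)^{-1}B$ has gain less than one if and only if $(\Phi,A,B,C,D)\in\mathcal C$ for some $\Phi$.
- For every $Y$ of full column rank, $\mathcal C$ is preserved by the compression
$$
(\Phi,\Phi A,\Phi B,C,D)\mapsto(Y^T\Phi Y,\ Y^T\Phi AY,\ Y^T\Phi B,\ CY,\ D).
$$

The second property is the congruence used in LMI synthesis [6]. It holds for the $\mathcal H_2$ and $\mathcal H_\infty$ criteria and for the inequalities of [1]. The set $\mathcal C$ need not be convex or semialgebraic.

**Theorem 2.** *Let $\mathcal G$ satisfy (A) and have unit power. The following statements are equivalent.*

*(a) $\kappa(\mathcal G)=0$.*

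*(b) For every plant, any strict gain bound achieved by a controller is also achieved by a stabilizing static state feedback.*

*(c) The gain has a bounded real lemma.*

*(d) There is a compact convex set $\Omega$ of pairs $(\Gamma,\Sigma)$, with $0\preceq\Sigma\preceq\Gamma$ and $\operatorname{tr}\Gamma=1$, such that*
$$
\mathcal W=\{W:\ (c_0(W),\Sigma)\in\Omega\text{ for some }\Sigma\preceq\Sigma(W)\}.
$$

*In this case, for stable $A$, we have $\|F\|_{\mathcal G}<\gamma$ if and only if there exist $\Phi\succ0$ and $\Pi=\Pi^T$ with*
$$
\mathcal M:=\begin{bmatrix}A^T\Phi A-\Phi+C^TC&A^T\Phi B+C^TD\\ B^T\Phi A+D^TC&B^T\Phi B+D^TD-\Pi\end{bmatrix}\prec0, \tag{18}
$$
$$
\max_{(\Gamma,\Sigma)\in\Omega}\operatorname{tr}\big[\Pi\Gamma-\Sigma(\Pi-B^T\Phi B-D^TD)\big]<\gamma^2. \tag{19}
$$

**Remark 2.** Conditions (18) and (19) are jointly convex in $(\Phi,\Pi,\gamma^2)$. The disturbance class enters only through $m\times m$ matrices.

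The main step is the following assertion.

**Lemma 7.** *Assume unit power and $\kappa=0$. If $W\in\mathcal W$ and $\Sigma(W)\succ0$, then $\mathcal W$ contains every spectral measure $W'$ with $c_0(W')=c_0(W)$ and $\Sigma(W')\succeq\Sigma(W)$.*

*Proof.* Adding a multiple of $I$ to $\Lambda$ changes neither $W_\Lambda$ nor $q$. So Lemmas 3 and 6 apply to all Hermitian trigonometric polynomials. If $\Lambda$ has degree at most $N$, the bound $\deg[X;E]\le mN$ at $\theta_0$ forces $E$ to be a polynomial of degree at most $N$. Thus $W_\Lambda$ is autoregressive of order $N$.

*Step 1: autoregressive extensions.* Let $\mathcal W_N$ be the compact convex set of sequences $c=(c_0,\dots,c_N)$ arising from $\mathcal W$. Let $\mathcal O$ be the open set of sequences with positive definite block Toeplitz matrix. Each $c\in\mathcal O$ has a unique autoregressive extension $W[c]$ of order $N$.

The maximum of $h$ over members of $\mathcal W$ with given $c$ is concave in $c$. By (A), it is finite on the relative interior of $\mathcal W_N$, and so has a supergradient $-\Lambda$ there. The maximizing measure is then $W_\Lambda$, and hence equals $W[c]$. By continuity, $W[c]\in\mathcal W$ for all $c\in\mathcal W_N\cap\mathcal O$.

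*Step 2: normals to $\mathcal W_N$.* Fix such a $c$ and write $W[c]=GG^*$, $E=G^{-1}$. Let the polynomial $\Xi$ represent an outer normal to $\mathcal W_N$ at $c$. Put $\Lambda=\Xi-E^*E$. By (1), $W_\Lambda=W[c]$.

Let $b=(G^*\Lambda)_+$. In the freely assignable coordinates $\hat w_0,\dots,\hat w_{1-N}$, the form $q_{\Lambda,W[c]}$ has blocks
$$
-\sum_{t\ge0}b_{i+t}^TE_{j+t},\qquad 1\le i,j\le N .
$$
This matrix is symmetric by Lemma 6. Subtracting its diagonal shift shows that $\mathbf e^T\mathbf b$ is symmetric, where $\mathbf e=[E_1\cdots E_N]$ and $\mathbf b=[b_1\cdots b_N]$. Hence $\mathbf e^T\mathbf b=\mathbf e^T\Psi\mathbf e$ for some symmetric $\Psi$.

Put $\Lambda'=\Lambda-E^*\Psi E$ and $b'=(G^*\Lambda')_+$. Then $E_j^Tb_i'=0$ for $i,j\ge1$, so $\Lambda'_+=(E^*b')_+=E_0b'$. Every column $\xi=E_0\eta$ of a coefficient of $\Lambda'_+$ satisfies $\xi^Tw=\eta^TEw$. So $\xi^Tw$ is unpredictable, and $\xi\in\ker(c_0-\Sigma)$.

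For any spectral measure with the same $c_0$ and $\Sigma$, it follows that $\xi^Tc_t=0$ for $t\ge1$. Therefore $\langle\Lambda',\cdot\rangle$ is constant on such measures.

Now take a smooth curve of autoregressive spectra through $W[c]$ with $c_0$ and $\Sigma$ constant. Then $\dot G(0)=0$. Since $\Xi=\Lambda'+E^*(I+\Psi)E$,
$$
\langle\Xi,\dot W\rangle=2\operatorname{tr}(I+\Psi)E_0\dot G(0)=0. \tag{20}
$$

*Step 3: rotations.* Orthonormalize $w_{-1},\dots,w_{-N}$ by the block Gram–Schmidt process. Let $\beta\in\mathbb R^{m\times mN}$ be the covariance of $w_0$ with the result. The multivariate Levinson recursion [15] makes $c\mapsto(c_0,\beta)$ a diffeomorphism of $\mathcal O$ onto $\{\beta\beta^T\prec c_0\}$. This map is compatible with truncation, and $\Sigma(W[c])=c_0-\beta\beta^T$.

The rotations $\beta\mapsto\beta U$, $U\in SO(mN)$, preserve $c_0$ and $\Sigma$. By (20), their generators are orthogonal to every normal of $\mathcal W_N$. Nagumo's theorem [16] states that a locally Lipschitz vector field lying in the tangent cones of a closed set leaves that set invariant. Hence these rotations preserve $\mathcal W_N\cap\mathcal O$. For $N\ge2$, membership in this set therefore depends only on $c_0$ and $\beta\beta^T$.

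For the given $W$, the matrices $P_N=\beta\beta^T$ increase to $P_\infty=c_0-\Sigma(W)$. Fix $j$. By hypothesis, the first $j$ blocks of $\beta$ for $W'$ have the form $P_\infty^{1/2}Y$, with $Y$ a contraction. For $N>j$, the matrix
$$
P_N^{1/2}\,[\,Y\ \ (I-YY^T)^{1/2}\ \ 0\,]
$$
has Gram matrix $P_N$, so it represents a point of $\mathcal W_N$. Truncate it to $j$ blocks and let $N\to\infty$. Then $(c_0(W'),\dots,c_j(W'))\in\mathcal W_j$. This holds for all $j$, so $W'\in\mathcal W$ by compactness. ∎

*Proof of Theorem 2.* *(a) implies (d).* Let $\Omega$ consist of the pairs $0\preceq\Sigma\preceq\Gamma$ for which $\mathcal W$ contains the measure with constant density $\Sigma$ and an atom $\Gamma-\Sigma$ at $z=1$. This set is compact and convex. That measure has covariance $\Gamma$ and prediction error covariance $\Sigma$. So Lemma 7 gives both inclusions in (d) when $\Sigma\succ0$.

For singular $\Sigma$, mix the measures with $W_r$, mix the pairs with $(c_0(W_r),\Sigma(W_r))\in\Omega$, and pass to the limit. Here we use that $\Sigma(\cdot)$, as an infimum of affine functions, is concave and continuous along segments.

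*(d) implies the criterion and (c).* Suppose (18) and (19) hold, and let $W\in\mathcal W$. Choose $(\Gamma,\Sigma)\in\Omega$ as in (d). The covariance $\mathcal P$ of $(x_0,w_0)$ dominates $\operatorname{diag}(0,\Sigma)$. By stationarity,
$$
\|F\|_W^2=\operatorname{tr}\mathcal M\mathcal P+\operatorname{tr}\Pi\Gamma\le\operatorname{tr}\mathcal M_{22}\Sigma+\operatorname{tr}\Pi\Gamma .
$$
Thus the gain is less than $\gamma$.

Conversely, suppose (18) and (19) are infeasible. For stable $A$, inequality (18) already implies $\Phi\succ0$, so they are infeasible over all symmetric $\Phi,\Pi$. The minimax theorem gives $\mathcal P_0\succeq0$ and $\tau\ge0$, not both zero, and $(\Gamma,\Sigma)\in\Omega$, such that
$$
\operatorname{tr}\mathcal M\mathcal P+\tau(\operatorname{tr}\Pi\Gamma-\gamma^2)\ge0\quad\text{for all }\Phi,\Pi,\qquad \mathcal P:=\mathcal P_0+\tau\operatorname{diag}(0,\Sigma).
$$
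Consequently
$$
\mathcal P_{22}=\tau\Gamma,\qquad \mathcal P_{11}=[A\ B]\mathcal P[A\ B]^T,\qquad \operatorname{tr}[C\ D]\mathcal P[C\ D]^T\ge\tau\gamma^2 .
$$
If $\tau=0$, stability of $A$ forces $\mathcal P=0$, which is excluded. So we may take $\tau=1$.

Let $w_t=\mathcal P_{21}\mathcal P_{11}^\dagger x_t+v_t$, where $\dagger$ denotes the pseudoinverse and $v$ is white with covariance $\mathcal P_{22}-\mathcal P_{21}\mathcal P_{11}^\dagger\mathcal P_{12}\succeq\Sigma$. Started from state covariance $\mathcal P_{11}$, the pair $(x,w)$ is stationary with covariance $\mathcal P$. By (d), the spectrum of $w$ belongs to $\mathcal W$. Hence the gain is at least $\gamma$.

Under compression, $\Phi'=Y^T\Phi Y$, $A'=Y^\sharp AY$ and $B'=Y^\sharp B$, where $Y^\sharp=\Phi'^{-1}Y^T\Phi$. Since $Y^{\sharp T}\Phi'Y^\sharp\preceq\Phi$, both inequalities persist with the same $\Pi$. Also, (18) with $\Phi\succ0$ implies stability. This proves (c).

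*(c) implies (b).* Scale the bound to one. Let $\Phi$ certify a closed loop with state $(x,\xi)$, and take $Y=[I;-\Phi_{22}^{-1}\Phi_{21}]$. Then $Y^\sharp=[I\ 0]$. The compressed realization is the plant under the feedback $u=-C_c\Phi_{22}^{-1}\Phi_{21}x$.

*(b) implies (a).* If $A$ is stable and $y=w$, a state feedback can be implemented by a controller that copies the $n$ plant states. Lemma 1 then gives (P$_0$), and Theorem 1 gives $\kappa=0$. ∎

### 4.2 Special and limiting cases

**Corollary.** *Let $m=1$, and let $\mathcal G$ satisfy (A) and have unit power. Its gain has a bounded real lemma, or equivalently $\kappa=0$, if and only if it is the $a$-anisotropic norm for some $a\in[0,\infty]$.*

*Proof.* Here $\Gamma=1$, so (d) says that $\mathcal W=\{W:c_0=1,\ \Sigma(W)\ge e^{-2a}\}$ for some $a$. This is the closure of the mean anisotropy ball, because autoregressive approximation does not decrease $\Sigma$. ∎

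The endpoints $a=0$ and $a=\infty$ give the $\mathcal H_2$ and $\mathcal H_\infty$ norms.

For general $m$, the anisotropic norm corresponds to the constraint $\det(m\Sigma)\ge e^{-2a}$ in $\Omega$. With $\Pi=\eta I$, the inequality between arithmetic and geometric means bounds the left side of (19) by
$$
\eta-e^{-2a/m}\det(\eta I-B^T\Phi B-D^TD)^{1/m}.
$$
This recovers Theorem 2 of [1].

For $m>1$ there are further classes. For example, the constraint $\Sigma\succeq\alpha\Gamma$, with $0\le\alpha\le1$, says that a fraction at least $\alpha$ of the variance of every linear combination of the channels is unpredictable. In this case (19) becomes the LMI
$$
(1-\alpha)\Pi+\alpha(B^T\Phi B+D^TD)\prec\gamma^2I .
$$

Finally, let $\mathcal G$ consist of one stable filter of degree $k$ with stable inverse. Then $\hat w_+$ ranges over a space of dimension $k$, so $\iota\le k$. Theorem 1 returns the familiar order $n+k$ of the LQG controller for coloured noise.

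## 5 Conclusion

For any bounded disturbance class containing a nondegenerate spectrum, the number of additional states needed by strictly causal minimax controllers of regular plants equals the index of the interference form. Among classes of unit power, a bounded real lemma exists exactly for those described by the covariance and the prediction error covariance. In one dimension, these are exactly the mean anisotropy balls.

The index is a supremum over all systems, and no finite algorithm for it is given here. The explicit description in Theorem 2 is proved only for classes of unit power.
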